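\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A leave-one-out proof of the query bound\\ for black-box model classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models can be classified by applying multidimensional scaling (MDS) to the distances between their responses to random queries.
Helm, Ohata and Priebe bound the probability that the best such classifier fails to beat chance, using the universal consistency of nearest neighbor rules.
We replace that ingredient by a count: among any number of points in $\R^k$, at most $k+1$ lie outside the affine hull of the others.
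The resulting proof takes three short paragraphs and gives an explicit, distribution-free sample term.
The original statement also admits dimensions at which MDS distorts distances, which the original proof does not treat.
We extend our argument to these cases and obtain the bound in every dimension.
\end{abstract}

\section{Introduction}
An auditor who can only query a model may still classify it by comparing its responses with those of labeled models.
Helm, Ohata and Priebe \cite{hop} ask how many queries this takes.
They decompose the distances between responses into $r$ directions, the $\ell$th of which a random query misses with probability $\rho_\ell$.
Their main theorem says that, with $m$ queries and $n$ labeled models, the best classifier on the MDS representations fails to beat chance with probability at most $\sum_\ell\rho_\ell^m+\gamma(n)$, where $\gamma(n)\to0$.

The first term is a union bound, and we keep it.
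The difficulty is in the second, which \cite{hop} obtains by learning the Bayes rule with a universally consistent classifier.
But the theorem concerns an infimum over classifiers, so the Bayes rule does not have to be learned.
It is enough to \emph{locate} the new model from the MDS output and evaluate the Bayes rule there.
We make two contributions.
\begin{enumerate}[itemsep=0pt,topsep=2pt,parsep=2pt]
\item \textbf{An elementary proof.}
Suppose, as in the proof in \cite{hop}, that the models embed in $\R^k$ and that MDS preserves their distances.
Then the new model is usually an affine combination of the labeled ones, and MDS preserves the coefficients.
This gives the theorem and its Bayes-risk companion with $\gamma(n)=O(k/n)$, without any consistency theorem (Appendix~\ref{app:euclid}).
\item \textbf{The full range of dimensions.}
The theorems of \cite{hop} are also asserted for MDS dimension $d\ge r^2$, where distances need not be preserved.
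We know of no earlier proof in this range.
We locate the new model from the eigenvector equation of MDS instead, which works for all $d\ge1$ at the cost of one lemma (Appendix~\ref{app:general}).
\end{enumerate}
We make one regularity condition explicit (Assumption~\ref{as:cont}) and show that the statement is false without some condition of this kind.

\subsection{Related work}
\paragraph{Inference on model representations.}
Consistency of MDS representations of generative models, and of inference based on them, is studied in \cite{acharyya,helm}.
The closest work is \cite{hop}, from which we take the setting, the union bound, and the reduction of better-than-chance classification to a Bayes-risk bound.
The consistency result used there is Stone's theorem \cite{stone}.
It can fail in infinite dimensions \cite{cerou}, where more elaborate learners are available \cite{hanneke}.

\paragraph{Sources of the techniques.}
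Our count is a standard symmetry argument, used by Efron \cite{efron} for convex hulls and by Haussler, Littlestone and Warmuth \cite{hlw} for prediction.
Locating a point from its distances to a known configuration goes back at least to Gower \cite{gower}; see also \cite{trosset}.
That the nearest sample point converges to a new point was observed by Cover and Hart \cite{cover}.
Our lemma relates a zero entry of an eigenvector to an orthogonality condition, in the spirit of \cite{taovu}, and detects that condition with the controllability test of linear systems theory \cite{hautus,orourke}.

\section{Motivation and setting}
We follow the notation of \cite{hop}.
There are $M$ possible queries, forming a set $\mathcal Q$, and $V$ possible responses, which a function $g$ maps into $\R^p$.
A model $f\in\mathcal F$ is a family of response distributions indexed by $\mathcal Q$.
Its embedded response to $q$ has law $P_f(q)$, a point of the simplex $\Delta$ of distributions on the finite range of $g$.
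Write $g(f)=(P_f(q))_{q\in\mathcal Q}$.

Let $d_P$ be a metric on distributions whose square is of negative type.
For a multiset $Q$ of $m$ queries, set
\[
d_Q^2(f,f')=\frac1m\sum_{q\in Q}d_P^2\bigl(P_f(q),P_{f'}(q)\bigr).
\]
By Schoenberg's theorem \cite{schoenberg}, negative type means that $(\Delta,d_P)$ embeds isometrically in a real Hilbert space.
Taking a weighted direct sum over the queries gives a map $x=x_Q$ into a Hilbert space $H$ with $d_Q(f,f')=\|x(f)-x(f')\|$.
For the energy distance, $d_P^2(P,P')$ is a positive definite quadratic form in $P-P'$, so we may take $H=\R^k$ with $k=\min\{m,M\}(V-1)$.

\paragraph{Model representations.}
Let $f_1,\dots,f_n$ be the labeled models and $f_{n+1}$ the new one.
Put $X_i=x(f_i)$, and let $\bar X$ be the mean of these $n+1$ points.
As in the proofs and experiments of \cite{hop}, classical MDS is applied to all the models together.
From their distances it computes the Gram matrix
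\[
B_{ij}=\ip{X_i-\bar X}{X_j-\bar X},\qquad 1\le i,j\le n+1.
\]
It returns a matrix with rows $\psi_1,\dots,\psi_{n+1}\in\R^d$.
The columns are $d$ leading orthogonal eigenvectors of $B$, each scaled so that its squared norm is its eigenvalue, with zero columns added if necessary.
Signs and ties may be resolved by any measurable function of $B$.
If $d\ge\operatorname{rank}B$, then the $\psi_i$ have Gram matrix $B$, and MDS is said to have \emph{zero stress}.

We call the \emph{Euclidean case} the one in which $H=\R^k$ for every $Q$ of size $m$ and $d\ge\min\{n,k\}$.
It has zero stress.
The proof in \cite{hop} takes place in this case, with $k=m(V-1)$.

\subsection{Motivating example: one query and three responses}\label{sec:example}
Take $M=1$, $V=3$, an injective $g$, and the energy distance.
The models then form a planar triangle, and MDS with $d=2$ moves them by an unknown rigid motion.
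Once three labeled models are not collinear, the barycentric coordinates of $\psi_{n+1}$ with respect to their representations determine $f_{n+1}$ exactly.
The Bayes rule can then be evaluated, however irregular it is and even if no labeled model is near $f_{n+1}$.

\subsection{Model classification and risk}
The pairs $(f_i,y_i)$, $1\le i\le n+1$, are i.i.d.\ from $P_{fY}$, with balanced labels in $\{0,1\}$.
Independently, the $m$ queries in $Q$ are i.i.d.\ from $\Pi_Q$.
Let $L^*(P_{fY})$ and $L_g^*$ be the Bayes risks for predicting $y$ from $f$ and from $g(f)$.
They are equal when $g$ is injective.

A classifier $h\in\mathcal H_d$ is trained on $(\psi_i,y_i)_{i\le n}$ and evaluated at $\psi_{n+1}$.
That is, its prediction $\hat y$ is a measurable function of these inputs, as for the nearest neighbor rule used in \cite{hop}.
Its risk is
\[
L^{(n)}_{\psi Y}(h,Q)=\PP\bigl[\hat y\ne y_{n+1}\bigm| Q,(f_1,y_1),\dots,(f_n,y_n)\bigr].
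\]
The theorems of \cite{hop} concern the infimum of this conditional risk over $h$.
A classifier that witnesses a bound on the infimum may therefore be chosen knowing $P_{fY}$, $Q$ and $f_1,\dots,f_n$.
It sees $f_{n+1}$ only through the MDS output.

\section{The discriminative factorization}
\begin{definition}[\cite{hop}]
A \textup{discriminative factorization} of rank $r$ consists of functions $\alpha_\ell:\mathcal Q\to[0,1]$ and $\phi_\ell:\mathcal F\times\mathcal F\to[0,\infty)$, $1\le\ell\le r$, with
\[
d_P^2\bigl(P_f(q),P_{f'}(q)\bigr)=\sum_{\ell=1}^r\alpha_\ell(q)\,\phi_\ell(f,f')\qquad\text{for all }q,f,f'.
\]
Its \textup{zero-set probabilities} are $\rho_\ell=\Pi_Q\{q:\alpha_\ell(q)=0\}$.
\end{definition}

\subsection{Theoretical results}
Fix such a factorization and a query budget $m\ge1$.
We do not need the hypotheses of \cite{hop} that the factorization is minimal and that each $\rho_\ell<1$.
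We do use the following one.

\begin{assumption}[Non-degenerate embedding]\label{as:nondeg}
The laws of $g(f)$ given $y=0$ and given $y=1$ are different.
\end{assumption}

Since $1-2L_g^*$ is the total variation distance between these laws, the assumption says that $L_g^*<1/2$.
We also need $d_P$ to be compatible with the usual structure of the simplex.

\begin{assumption}[Regular dissimilarity]\label{as:cont}
The metric $d_P$ is continuous on $\Delta\times\Delta$.
\end{assumption}

This holds for the energy distance, kernel mean distances, and the Hellinger and Jensen--Shannon metrics.
It makes $x$ bounded and continuous, and lets us take $H$ separable.

No regularity condition is listed in \cite{hop}, but one is necessary.
The discrete metric is of negative type.
Use it with one query and two responses with distinct embeddings, so that $r=1$ and $\rho_1=0$.
Let the probability of the first response be uniform on $[0,1]$, and let $y$ record whether it exceeds $1/2$.
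Almost surely all pairwise distances equal $1$, so every classifier has risk $1/2$ for all $n$ and $d$, although $L_g^*=0$.

Our first result is the main theorem of \cite{hop}, which is stated there for large $n$ and $d\ge\min\{r^2,n,m(V-1)\}$.
All proofs are in Appendix~\ref{app:theory}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:nondeg} and~\ref{as:cont}, there is a sequence $\gamma(n)\to0$ such that, for all $n\ge1$ and $d\ge1$,
\[
\PP\Bigl[\inf_{h\in\mathcal H_d}L^{(n)}_{\psi Y}(h,Q)\ge\tfrac12\Bigr]\le\sum_{\ell=1}^r\rho_\ell^m+\gamma(n).
\]
\end{theorem}

It follows from a bound on the excess risk, which for injective $g$ contains Theorem~2 of \cite{hop}.

\begin{theorem}\label{thm:bayes}
Under the same assumptions, for each $\epsilon>0$ there is a sequence $\gamma_\epsilon(n)\to0$ such that, for all $n\ge1$ and $d\ge1$,
\begin{equation}\label{eq:bayes}
\PP\Bigl[\inf_{h\in\mathcal H_d}L^{(n)}_{\psi Y}(h,Q)\ge L_g^*+\epsilon\Bigr]\le\sum_{\ell=1}^r\rho_\ell^m+\gamma_\epsilon(n).
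\end{equation}
In the Euclidean case, \eqref{eq:bayes} holds with $\gamma_\epsilon(n)=\dfrac{k+1}{\epsilon(n+1)}$.
\end{theorem}

For the energy distance this gives an explicit sample size that serves all query budgets.

\begin{corollary}\label{cor:budget}
Under Assumption~\ref{as:nondeg}, let $d_P$ be the energy distance, $d\ge\min\{n,m(V-1)\}$ and $\delta>0$.
If $r(\max_\ell\rho_\ell)^m\le\delta/2$ and $n\ge 2MV/(\epsilon\delta)$, then the probability in \eqref{eq:bayes} is at most $\delta$.
\end{corollary}

\section{Discussion}
The query bound is a statement about how much information survives.
A query set that meets every direction separates the embedded models, and MDS retains enough to locate a new model among the labeled ones.
Our classifiers never use the training labels.
This is why the distribution-free rate in Theorem~\ref{thm:bayes} does not conflict with lower bounds for learning an unknown distribution.

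\subsection*{Limitations and future work}
\textit{(i) Best versus learned classifiers.}
Like the statements in \cite{hop}, ours bound an infimum.
They give no guarantee for a particular learning algorithm.

\textit{(ii) Joint versus fixed coordinates.}
At zero stress, one may move the MDS output rigidly so that $\psi_1,\dots,\psi_n$ occupy positions that do not depend on $f_{n+1}$.
Our classifier is then a fixed map $\R^d\to\{0,1\}$.
At smaller $d$, it matters that the models are embedded together.
In the example of \S\ref{sec:example}, where $r=1$, let the models be uniform on a non-square rectangle, labeled by their side of its long axis.
Suppose that the new model were instead projected onto the leading principal axis of the labeled models.
That axis converges to the long axis, so the two projected class laws merge in total variation.
The best risk then tends to $1/2$, although $L_g^*=0$.
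Thus Theorem~\ref{thm:bayes} is false at $d=r^2$ for this variant of the procedure.

\textit{(iii) Rates.}
Outside the Euclidean case we obtain no rate for $\gamma_\epsilon(n)$, and it may depend on $m$.
A quantitative form of Lemma~\ref{lem:nonzero} would be of interest.

\appendix
\section{Theoretical results}\label{app:theory}
We prove Theorem~\ref{thm:bayes} and then deduce the other two statements.
Throughout, $\hat X$ is the orthogonal projection of $X_{n+1}$ onto the affine hull of $X_1,\dots,X_n$.

\subsection{Bayes-optimal classification (Theorem~\ref{thm:bayes}, Euclidean case)}\label{app:euclid}
\begin{proof}
\emph{Queries.}
Let $a_\ell=\frac1m\sum_{q\in Q}\alpha_\ell(q)$, so that $d_Q^2=\sum_\ell a_\ell\phi_\ell$ and $\PP[a_\ell=0]=\rho_\ell^m$.
Outside an event of probability at most $\sum_\ell\rho_\ell^m$, we have $a:=\min_\ell a_\ell>0$.
Fix such a $Q$.
For every $q\in\mathcal Q$,
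\[
d_P^2\bigl(P_f(q),P_{f'}(q)\bigr)\le\sum_\ell\phi_\ell(f,f')\le\|x(f)-x(f')\|^2/a .
\]
Thus $g(f)$ is a continuous function of $x(f)$, and a Bayes rule based on $g(f)$ can be written as $b(x(f))$ for a Borel map $b:H\to\{0,1\}$.\footnote{At zero stress, Assumption~\ref{as:cont} can be weakened to the requirement that $(\Delta,d_P)$ have a Borel isometric embedding in a separable Hilbert space. An injective Borel map between standard Borel spaces has a Borel inverse on its image \cite[\S15]{kechris}, so $b$ still exists.}
The risk of any classifier exceeds $L_g^*$ by at most the conditional probability that it disagrees with $b(X_{n+1})$.
By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\Bigl[\inf_hL^{(n)}_{\psi Y}(h,Q)\ge L_g^*+\epsilon\Bigm|Q\Bigr]\le\frac1\epsilon\,\PP\bigl[\hat y\ne b(X_{n+1})\bigm|Q\bigr].
\end{equation}

\emph{Location.}
Choose $\beta_1,\dots,\beta_n$ with sum $1$ to minimize $\|\psi_{n+1}-\sum_i\beta_i\psi_i\|$, taking the minimizer of least norm.
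At zero stress this objective equals $\|X_{n+1}-\sum_i\beta_iX_i\|$, so $\sum_i\beta_iX_i=\hat X$.
Predict $\hat y=b(\hat X)$.

\emph{Leave one out.}
The prediction equals $b(X_{n+1})$ unless $X_{n+1}$ lies outside the affine hull of the other $n$ points.
Those of $X_1,\dots,X_{n+1}\in\R^k$ that lie outside the affine hull of the others are affinely independent, so there are at most $k+1$ of them.
By symmetry, $X_{n+1}$ is one of them with probability at most $(k+1)/(n+1)$.
Substitute this in \eqref{eq:markov}.
\end{proof}

\subsection{Bayes-optimal classification (Theorem~\ref{thm:bayes}, every dimension)}\label{app:general}
The first paragraph above did not use the Euclidean hypothesis, so we keep $Q$, $b$ and \eqref{eq:markov}.
Since $L_g^*<1/2$, both values of $b(X_1)$ have positive probability.
In particular, $X_1$ is not almost surely constant.

Let $u\in\R^{n+1}$ be the first column of the MDS output, so that $\lambda=\|u\|^2$ is the largest eigenvalue of $B$.
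The rows of $B$ sum to zero, and hence $\sum_ju_j=0$.
The equation $Bu=\lambda u$ therefore reads
\begin{equation}\label{eq:eigen}
\ip{X_i-\bar X}{v}=\lambda u_i\quad(1\le i\le n+1),\qquad\text{where } v=\sum_{j=1}^{n+1}u_jX_j .
\end{equation}

\begin{lemma}\label{lem:nonzero}
$\PP[u_{n+1}=0\mid Q]\to0$ as $n\to\infty$.
\end{lemma}

The lemma is not needed at zero stress, where we have already recovered $\hat X$.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Subtracting the first equation in \eqref{eq:eigen} from the $i$th gives
\[
u_{n+1}\ip{X_i-X_1}{X_{n+1}}=\lambda(u_i-u_1)-\sum_{j\le n}u_j\ip{X_i-X_1}{X_j}\qquad(i\le n).
\]
If $u_{n+1}\ne0$, then $u$ and $X_1,\dots,X_n$ determine the inner products on the left, and hence determine $\hat X$.

Given $\eta>0$, use inner regularity to choose nonempty compact sets $K_0\subseteq b^{-1}(0)$ and $K_1\subseteq b^{-1}(1)$ with $\PP[X_1\notin K_0\cup K_1]\le\eta$.
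They are at some distance $\sigma>0$.
Predict the index of the set nearer to $\hat X$, and predict $0$ if there is a tie or $\hat X$ was not recovered.
When $\hat X$ is recovered, this prediction equals $b(X_{n+1})$ provided that $X_{n+1}\in K_0\cup K_1$ and $\|\hat X-X_{n+1}\|<\sigma/2$.

Now $\|\hat X-X_{n+1}\|\le\min_{i\le n}\|X_i-X_{n+1}\|$.
This tends to $0$ in probability, because $X_{n+1}$ almost surely lies in the support of its law.
By Lemma~\ref{lem:nonzero}, the right side of \eqref{eq:markov} thus has upper limit at most $\eta/\epsilon$.
The bound is the same for every $d$, since only the first column was used.
As $\eta$ is arbitrary and there are finitely many $Q$ of size $m$, \eqref{eq:bayes} follows.
\end{proof}

The proof of the lemma uses two textbook facts.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item Let $A$ be compact and self-adjoint, and let $c>0$ not be an eigenvalue of $A$.
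For self-adjoint $A'$ near $A$, the spectral projection of $A'$ onto $(c,\infty)$ has constant finite rank and is a convergent power series in $A'-A$.
This is the Neumann expansion of the contour integral of the resolvent \cite[Chapters~IV and~VII]{kato}.
\item If $Y_i$ are i.i.d., bounded and centered in a separable Hilbert space, then $n^{-1/2}\sum_{i\le n}Y_i$ converges in law to the centered Gaussian with the same covariance \cite[Chapter~10]{lt}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:nonzero}]
By dominated convergence we may condition on the new model, and by translating $H$ we may assume $X_{n+1}=0$.
Let $t(z)=(z\otimes z,z)$, in the Hilbert space of pairs consisting of a self-adjoint Hilbert--Schmidt operator and a vector.
Put
\[
T_n=(A_n,s_n)=\frac1n\sum_{i\le n}t(X_i),\qquad T=(A,s)=\mathbb E\,t(X_1).
\]
Choose a unit vector $e$ and a number $c$, not an eigenvalue of $A$, with $0<c<\operatorname{Var}\ip{X_1}{e}$.
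Call a pair $(A',s')$ \emph{bad} if $A'$ has an eigenvector orthogonal to $s'$ with eigenvalue greater than $c$.

\smallskip
\emph{Step 1: it suffices to show that $T_n$ is rarely bad.}
We have $\lambda\ge\sum_{i\le n+1}\ip{X_i-\bar X}{e}^2$, so $\lambda/n>c$ with probability tending to $1$.
Suppose that this holds and that $u_{n+1}=0$.
The last equation in \eqref{eq:eigen} gives $v\perp\bar X$, that is, $v\perp s_n$.
The others become $\ip{X_i}{v}=\lambda u_i$.
Hence $v\ne0$ and $A_nv=(\lambda/n)v$, so $T_n$ is bad.

\smallskip
\emph{Step 2: near $T$, the bad pairs are the zeros of an analytic function.}
Let $E$ be the projection in (a) and $\nu$ its rank.
Let $F(A',s')$ be the Gram determinant of $Es',A'Es',\dots,(A')^{\nu-1}Es'$.
By (a), $F$ is a convergent power series around $T$.
By the Cayley--Hamilton theorem, these $\nu$ vectors span an $A'$-invariant subspace of the range of $E$.
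Its orthogonal complement in that range is nonzero exactly when it contains an eigenvector of $A'$.
So $F(A',s')=0$ exactly when $(A',s')$ is bad.

\smallskip
\emph{Step 3: $F$ is not identically zero in the directions in which $T_n$ varies.}
Let $\mathcal L$ be the closed linear span of the vectors $t(z)-T$, for $z$ in the support of $X_1$.
By the law of large numbers, there are points $z_1,\dots,z_N$ in this support with $\frac1N\sum_jt(z_j)$ as close to $T$ as we wish.
Consider the weights $w\in(0,\infty)^N$ for which some $\kappa>0$ and $v\ne0$ satisfy
\begin{equation}\label{eq:weights}
\sum_jw_j\ip{z_j}{v}z_j=\kappa v,\qquad\sum_jw_j\ip{z_j}{v}=0 .
\end{equation}
We claim that they form a null set.
Any solution has $\ip{z_i}{v}\ne0$ for some $i$.
Fix this $i$ and all weights except $w_i$.
Subtracting $z_i$ times the second equation from the first gives
\[
\sum_{j\ne i}w_j\ip{z_j}{v}(z_j-z_i)=\kappa v .
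\]
So $\kappa$ is one of the finitely many eigenvalues of a finite-rank operator that does not involve $w_i$.
Each such $\kappa$ allows at most one $w_i$: for two solutions $(w_i,v)$ and $(w_i',v')$, the first equation in \eqref{eq:weights} and self-adjointness give $(w_i-w_i')\ip{z_i}{v}\ip{z_i}{v'}=0$.
The claim follows from Fubini's theorem.

This null set is invariant under scaling, so there are probability vectors $w$ outside it arbitrarily near the uniform one.
For these, $\sum_jw_jt(z_j)$ lies in $T+\mathcal L$ and is not bad.
Thus $F$ is nonzero at points of $T+\mathcal L$ arbitrarily near $T$.

\smallskip
\emph{Step 4: the central limit theorem.}
By Step 3, $F(T+\tau)=F_j(\tau)+O(\|\tau\|^{j+1})$ for small $\tau\in\mathcal L$, where $F_j$ is a nonzero continuous homogeneous polynomial on $\mathcal L$ of some degree $j\ge0$.
By (b), $n^{j/2}F(T_n)$ converges in law to $F_j(G)$, where $G$ is a centered Gaussian in $\mathcal L$ with the covariance $C$ of $t(X_1)$.

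By the definition of $\mathcal L$, the operator $C$ is injective on $\mathcal L$, so it has dense range there.
Choose $\theta\in\mathcal L\setminus\{0\}$ with $F_j(C\theta)\ne0$, and write $G=\xi\,C\theta+G'$ with $\xi=\ip{G}{\theta}/\ip{C\theta}{\theta}$.
The nondegenerate normal variable $\xi$ is uncorrelated with $G'$, and hence independent of it.
Given $G'$, the value $F_j(G)$ is a polynomial in $\xi$ with leading coefficient $F_j(C\theta)\ne0$.
Therefore $\PP[F_j(G)=0]=0$, and the portmanteau theorem gives $\PP[T_n\text{ is bad}]\to0$.
\end{proof}

\subsection{Better-than-chance classification (Theorem~\ref{thm:main})}
\begin{proof}
Apply Theorem~\ref{thm:bayes} with $\epsilon=\frac12-L_g^*$, which is positive by Assumption~\ref{as:nondeg}.
\end{proof}

\subsection{Query complexity (Corollary~\ref{cor:budget})}
\begin{proof}
We are in the Euclidean case with $k=\min\{m,M\}(V-1)$.
Since $k+1\le MV$, each of the two terms on the right of \eqref{eq:bayes} is at most $\delta/2$.
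\end{proof}

\end{document}
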